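# A Short Proof of Asymptotic Unbiasedness for Distributed MCMC in Bayesian Hierarchical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Bumbaca, Misra and Rossi (2017) justify their distributed MCMC algorithm by a theorem stating that the average of the shard-level predictive density estimators is asymptotically unbiased for the single machine estimator. This article proves the theorem with one triangle inequality and one truncation. For independent, identically distributed units and converged chains, the proof needs only posterior consistency of the unit-level density and a uniform integrability condition. It is uniform in the number of shards and draws, and it allows any dependence among the draws. The integrability condition must be placed on the density, whereas the original places it on the parameter. We show that this repair is necessary, and that the condition can be dropped when the error is integrated over the unit-level parameter. A short separate argument derives consistency from local conditions on the model and prior and the existence of a test. We also show that the limit distributions used in the original proof are incorrect, and we correct them for independent draws under a Bernstein-von Mises assumption.

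**Keywords:** distributed Markov chain Monte Carlo, Bayesian hierarchical model, posterior predictive density, posterior consistency

## 1 Introduction

A firm that tailors offers to individual customers needs a posterior distribution for each of them. Hierarchical models supply these posteriors, but a panel with millions of customers can overwhelm a single Markov chain. Bumbaca, Misra and Rossi (2017), hereafter BMR, address this by splitting the units into shards. Each shard estimates the predictive density of the unit-level parameter. The average of these estimates then serves as the prior for every unit in a second stage.

The main guarantee for this procedure is BMR's theorem *Asymptotic Unbiasedness*, which says that the averaged estimator agrees in the limit with the estimator computed from all the data. Their proof starts from a Bernstein-von Mises approximation and applies the delta method. It tracks normal limits through sums over draws, differences between estimators and averages over shards. It then invokes uniform integrability and repeats the argument in $L^1$.

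We propose a proof that omits all of these distributional calculations. The mean absolute error of an average is at most that of a single term, when the terms have a common law. The theorem therefore reduces to a statement about one posterior draw, which follows by truncation. We work in BMR's setting of a random sample of units and converged chains. We assume that the density evaluated at a posterior draw is consistent and satisfies a uniform integrability condition. Consistency is weaker than BMR's normal approximation, and we also prove it from conditions on the model, so the argument does not rest on a cited consistency theorem.

Two of BMR's statements cannot be proved as printed. First, they assume uniform integrability of the parameter draws, and their conclusion can fail under that assumption alone. Our condition on the density is necessary for their conclusion, so we cover every case in their setting in which it is true. Second, their intermediate theorem *Limit Distributions* has incorrect variances. Our proof does not use it. We give a counterexample and a corrected version under their assumptions.

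Section 2 places the argument among earlier work, and Section 3 develops it. Section 4 contains the two counterexamples. Section 5 treats the hierarchical logit model, and Section 6 concludes. Formal statements and proofs are in the Appendix.

## 2 Related Literature

Scott et al. (2016) and Neiswanger et al. (2014) combine shards so as to approximate the full posterior of the common parameters. BMR need only a predictive density, and they obtain it by averaging. The estimators, the comparison with the true density and the appeal to uniform integrability all come from their paper. A later version appeared as Bumbaca, Misra and Rossi (2020). We have not been able to consult the proofs in that version, and all comparisons here refer to the manuscript of June 2017. We know of no other proof of their theorem.

Bounding the error of a combined estimator by the errors of its shards is a known device. Srivastava, Li and Dunson (2018) use an averaging inequality for Wasserstein barycenters. The closest precedent is Su (2020, Lemma 2), who uses convexity to bound the error of an average of densities drawn from subset posteriors, under a modified prior. Our contribution is to observe that this device replaces BMR's distribution theory, and to identify the exact tail condition that their theorem needs.

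The other ingredients are classical. Our truncation is the one in Vitali's convergence theorem, and the integrated result uses the argument of Scheffé (1947). The consistency proof combines the testing method of Schwartz (1965) with an inequality of Le Cam, presented in Kleijn (2017, Lemma 2.2 and Section 2.3). The leave-one-out form of a unit's posterior is standard; see, for example, Ignatiadis and Kankanala (2026, Proposition 7). We write out each of these arguments where it is needed.

## 3 The Proposed Proof

### 3.1 The Model

Let $y_i$ denote everything observed on unit $i$, including its covariates. The model is

$$y_i\sim p(y\mid\beta_i),\qquad \beta_i\sim p(\beta\mid\theta),\qquad \theta\sim\pi, \tag{3.1}$$

where $\beta_i\in\mathbb R^d$, $\theta\in\Theta\subset\mathbb R^k$, and $\pi$ is a proper prior. As in BMR, the data $Y=(y_1,\dots,y_N)$ are a random sample under a fixed value $\theta_0$. Write

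$$q_\theta(y)=\int p(y\mid\beta)\,p(\beta\mid\theta)\,d\beta,\qquad p_0(\beta)=p(\beta\mid\theta_0),$$

so that the $y_i$ are independent with density $q_{\theta_0}$. We take all densities to be jointly measurable and all posteriors to be well defined almost surely.

The algorithm forms $S$ disjoint shards $Y_1,\dots,Y_S$ of $n$ units each, chosen independently of the data. Without subsampling $Sn=N$, and with stage one subsampling $Sn<N$. Each chain retains $R$ draws. Following BMR, we assume that the chains have converged: given the data, each shard draw $\theta_s^r$ has law $p(\theta\mid Y_s)$, and each single machine draw $\theta^r$ has law $p(\theta\mid Y)$. The estimators are

$$\dot p(\beta)=\frac1R\sum_r p(\beta\mid\theta^r),\qquad \dot p_s(\beta)=\frac1R\sum_r p(\beta\mid\theta_s^r),\qquad \ddot p(\beta)=\frac1S\sum_s\dot p_s(\beta). \tag{3.2}$$

Expectations without a subscript average over both the data and the draws.

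### 3.2 Assumptions

Generate $n$ units under $\theta_0$, and let $\vartheta_n$ be one draw from the resulting posterior. Put $X_n(\beta)=p(\beta\mid\vartheta_n)$. We use two conditions.

**(A1)** For every $\beta$, $X_n(\beta)\to p_0(\beta)$ in probability.

**(A2)** At the point $\beta$ under consideration,
$$\lim_{K\to\infty}\limsup_{n\to\infty}\mathbb E\big[X_n(\beta)\,1\{X_n(\beta)>K\}\big]=0.$$

BMR assume that the posterior is asymptotically normal and that $p(\beta\mid\theta)$ is differentiable in $\theta$. This gives $\vartheta_n\to\theta_0$ in probability and continuity at $\theta_0$, and hence (A1).

Condition (A2) is what their passage to $L^1$ convergence requires. It follows from their assumption that $\vartheta_n$ is uniformly integrable if $p(\beta\mid\theta)$ grows at most linearly in $\theta$. It does not follow in general (Section 4.1).

### 3.3 Asymptotic Unbiasedness

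BMR write their conclusion as $\lim_{N\to\infty}\mathbb E[\ddot p(\beta)]=\dot p(\beta)$. The right side is random and depends on $N$, so this means that the difference tends to zero. Their proof also asserts that $\mathbb E|\ddot p(\beta)-\dot p(\beta)|\to0$. We prove both statements.

Define the error of one draw by

$$a_n(\beta)=\mathbb E\,|X_n(\beta)-p_0(\beta)|.$$

Every shard draw is distributed as $\vartheta_n$, and every single machine draw as $\vartheta_N$. The triangle inequality gives

$$\mathbb E\,|\ddot p(\beta)-\dot p(\beta)|\le a_n(\beta)+a_N(\beta). \tag{3.3}$$

Under (A1) and (A2), truncation shows that the right side tends to zero. Under (A1) alone, its integral over $\beta$ tends to zero (Appendix: *Asymptotic Unbiasedness*). Given (A1), condition (A2) is also necessary for BMR's conclusion (Appendix: *Necessity of the Tail Condition*).

The bound does not involve $S$, $R$ or the correlation between draws. The number of shards may therefore grow at any rate, provided the shard size grows too. For unequal shards, replace $a_n$ by its average over the shard sizes and let the smallest size grow.

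### 3.4 Posterior Concentration

To start from the model itself, consider the following conditions, in which $\mathbb E_\theta$ refers to units sampled from $q_\theta$.

**(B1)** For some $c>0$ and all small $t>0$, $\pi\{|\theta-\theta_0|\le t\}\ge ct^k$.

**(B2)** For some $L$ and all $\theta$ near $\theta_0$, $\|q_\theta-q_{\theta_0}\|_1\le L|\theta-\theta_0|$.

**(B3)** For each neighborhood $U$ of $\theta_0$, there is a function $\phi$ of finitely many units, with values in $[0,1]$, such that $\inf_{\theta\notin U}\mathbb E_\theta\phi>\mathbb E_{\theta_0}\phi$.

These conditions imply that $\vartheta_n\to\theta_0$ in probability, with exponentially small error probabilities (Appendix: *Posterior Concentration*). If $p(\beta\mid\cdot)$ is continuous at $\theta_0$ for every $\beta$, then (A1) follows.

The conditions are implied by the hypotheses of the standard Bernstein-von Mises theorem (van der Vaart, 1998, Theorem 10.1). That theorem assumes a continuous positive prior density at $\theta_0$, differentiability in quadratic mean with nonsingular information, and uniformly consistent tests. These yield (B1), (B2) and (B3), respectively.

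### 3.5 Stage Two

For unit $i$, stage two targets the density proportional to $\ddot p(\beta)\,p(y_i\mid\beta)$. Suppose that (A1) holds and that each unit's likelihood is bounded in $\beta$, as it is for discrete outcomes. Then the expected total variation distance between this target and the exact posterior of $\beta_i$ tends to zero (Appendix: *Unit-Level Posteriors*). Condition (A2) is not needed.

### 3.6 Limit Distributions

Assume now that the Bernstein-von Mises approximation holds, that the draws are independent given the data, and that $S$ and $R$ are fixed. Let $I$ be the Fisher information of one unit, let $g=\nabla_\theta\, p(\beta\mid\theta_0)$, and put $V=g^{T}I^{-1}g$. Without subsampling,

$$\sqrt N\,(\dot p_s-\dot p)\Rightarrow \mathcal N\Big(0,\Big[S-1+\frac{S+1}{R}\Big]V\Big),\qquad \sqrt N\,(\ddot p-\dot p)\Rightarrow \mathcal N\Big(0,\frac{2V}{R}\Big) \tag{3.4}$$

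(Appendix: *Limit Distributions*). BMR obtain $(S^2+1)V/R$ and $(S^2+1)V/(SR)$ for these two variances.

The discrepancy has three sources. Their derivation centers the posterior at $\theta_0$, although its center moves with the data. It scales the shard variance by $S$ twice. It also treats the shard and full data estimators as independent. Their formulas for the expected squared error and the maximum number of shards rely on these variances, and we do not claim them.

## 4 Examples

### 4.1 The Tail Condition

Let $y_i\sim\mathcal N(\beta_i,1)$ and $\beta_i\sim\mathcal N(0,\theta^2)$, with $\theta$ uniform on $(0,2)$ and $\theta_0=1$. The marginal model $\mathcal N(0,1+\theta^2)$ satisfies the Bernstein-von Mises conditions at $\theta_0$. The draws of $\theta$ are bounded and hence uniformly integrable, so BMR's assumptions hold.

For any data, the likelihood is continuous and positive on $[0,2]$. The posterior density is therefore bounded below by a positive number. Since $p(0\mid\theta)=1/(\theta\sqrt{2\pi})$ is not integrable near zero, $\mathbb E[\ddot p(0)]=\infty$ for every $N$. But $\dot p(0)$ is finite, so the printed conclusion fails at $\beta=0$.

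### 4.2 The Limit Variances

Let $y_i\sim\mathcal N(\beta_i,1)$, $\beta_i\sim\mathcal N(\theta,1)$ and $\theta\sim\mathcal N(0,1)$. The posterior from $n$ units is

$$\mathcal N\Big(\frac{n\bar y}{n+2},\frac{2}{n+2}\Big).$$

It approaches $\mathcal N(\bar y,2/n)$ in total variation, and it can be sampled independently. Thus (3.4) applies, with $V=2(\beta-\theta_0)^2p_0(\beta)^2$, which is positive for $\beta\ne\theta_0$.

BMR assert that $\frac{\sqrt{NR}}{S}(\dot p_s-\dot p)$ and $\sqrt{NR/S}\,(\ddot p-\dot p)$ both have limit variance $(1+S^{-2})V$, which is close to $V$ for large $S$. At their simulation settings, $S=30$ and $R=16{,}000$, the true values are about $516V$ and exactly $V/15$. No rescaling of the information matrix can reconcile both.

## 5 Application: Hierarchical Logit

BMR's simulations and donor application use a logit likelihood with $\beta_i\sim\mathcal N(\mu,\Sigma)$. Give $\theta=(\mu,\Sigma)$ the conjugate normal-inverse-Wishart prior (Rossi, Allenby and McCulloch, 2005), and suppose that the true covariance is positive definite.

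In this case (B3) alone implies (A1) and (A2) at every $\beta$ (Appendix: *Normal Heterogeneity*). The logit likelihood is bounded, so the stage two result applies as well. Condition (B3) is an identification requirement on the distribution of the covariates. It remains an assumption here, as it does in the Bernstein-von Mises theorem.

## 6 Conclusions

For a random sample of units and converged chains, the distributed estimator inherits its asymptotic unbiasedness from a single posterior draw. Given consistency, the tail condition (A2) is necessary and sufficient for the pointwise statement, and no tail condition is needed for the integrated one. A normal approximation is needed only to describe the size of the error. For independent draws and fixed $S$ and $R$, the limit variance of the averaged estimator's error does not increase with the number of shards.

## 8 Appendix: Theorems

The setting of Section 3.1 is in force throughout, and we often suppress the argument $\beta$. The first theorem is the main result. Its proof uses none of the others.

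**Theorem.** *Asymptotic Unbiasedness*

**Claim.** Assume (A1). As $n\to\infty$, uniformly over $S$, $R$, $N\ge Sn$ and the joint law of the draws:

1. At every $\beta$ where (A2) holds, $\mathbb E|\ddot p-\dot p|\to0$ and $\mathbb E\big|\mathbb E[\ddot p]-\dot p\big|\to0$.
2. Without (A2), $\mathbb E\int|\ddot p-\dot p|\,d\beta\to0$.

*Proof.* The estimator $\ddot p$ is an average of variables distributed as $X_n$, and $\dot p$ is an average of variables distributed as $X_N$. Hence

$$\mathbb E|\ddot p-p_0|\le a_n,\qquad \mathbb E|\dot p-p_0|\le a_N. \tag{8.1}$$

Both expectations in part 1 are thus at most $a_n+a_N$, and the one in part 2 is at most $\int(a_n+a_N)\,d\beta$. Since $N\ge n$, it suffices to show that $a_n\to0$ and $\int a_n\,d\beta\to0$, respectively.

**1.** For $K>p_0$,

$$a_n\le\mathbb E\min\{|X_n-p_0|,K\}+\mathbb E\big[X_n1\{X_n>K\}\big].$$

The first term tends to zero by (A1) and bounded convergence. Let $n\to\infty$ and then $K\to\infty$, and apply (A2) to the second.

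**2.** Both $X_n$ and $p_0$ integrate to one over $\beta$, so

$$\int a_n\,d\beta=2\int\mathbb E\,(p_0-X_n)^+\,d\beta.$$

The integrand is at most $p_0$, and it tends to zero by (A1) and bounded convergence. Dominated convergence finishes the proof. □

**Theorem.** *Necessity of the Tail Condition*

**Claim.** Assume (A1), fix $S$ and $R$, and let $N=Sn$. If $\mathbb E[\ddot p(\beta)]-\dot p(\beta)\to0$ in probability, then (A2) holds at $\beta$.

*Proof.* By (A1), each of the $R$ terms of $\dot p$ tends to $p_0$ in probability. Hence $\mathbb E X_n=\mathbb E[\ddot p]\to p_0$. For $K>p_0$, bounded convergence gives $\mathbb E[X_n1\{X_n\le K\}]\to p_0$. Subtracting gives $\mathbb E[X_n1\{X_n>K\}]\to0$. □

**Theorem.** *Posterior Concentration*

**Claim.** Assume (B1)–(B3). For each neighborhood $U$ of $\theta_0$, there is $\gamma>0$ such that $\mathbb P(\vartheta_n\notin U)\le e^{-\gamma n}$ for all large $n$.

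*Proof.* We use Hoeffding's (1963) inequality. For a mean of $\ell$ independent variables in $[0,1]$, a deviation of at least $\delta$ from its expectation in a given direction has probability at most $e^{-2\ell\delta^2}$.

Take $\phi$ from (B3). Let $m$ be the number of units it uses, and let $2\delta>0$ be the gap in (B3). Average $\phi$ over $\lfloor n/m\rfloor$ disjoint blocks of units. Let $G$ be the event that this average is at most $\mathbb E_{\theta_0}\phi+\delta$. With $\eta=e^{-2\delta^2\lfloor n/m\rfloor}$,

$$\mathbb P_{\theta_0}(G^c)\le\eta,\qquad \mathbb P_\theta(G)\le\eta\quad\text{for }\theta\notin U.$$

Let $H\in[0,1]$ be $1_G$ times the posterior probability of $U^c$ given the $n$ units. By the definition of the posterior,

$$\int\mathbb E_\theta H\,\pi(d\theta)=\int_{U^c}\mathbb P_\theta(G)\,\pi(d\theta)\le\eta. \tag{8.2}$$

Let $t$ be small and $|\theta-\theta_0|\le t$. Changing the law of one unit at a time and using (B2) gives $\mathbb E_{\theta_0}H\le\mathbb E_\theta H+nLt$. Average this inequality over the prior restricted to that ball. By (B1) and (8.2),

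$$\mathbb E_{\theta_0}H\le\frac{\eta}{ct^k}+nLt.$$

For large $n$ we may take $t=\eta^{1/(k+1)}$. Then

$$\mathbb P(\vartheta_n\notin U)\le\mathbb P_{\theta_0}(G^c)+\mathbb E_{\theta_0}H\le\eta+(c^{-1}+nL)\,\eta^{1/(k+1)},$$

which decays exponentially in $n$. □

**Theorem.** *Unit-Level Posteriors*

**Claim.** Assume (A1), and suppose that $p(y\mid\beta)\le M(y)<\infty$ for all $y$ and $\beta$, with $M$ measurable. Let $D_i$ be the $L^1$ distance between the stage two target for unit $i$ and the exact posterior of $\beta_i$. Then $\max_i\mathbb ED_i\to0$ as $n\to\infty$, uniformly over $S$, $R$ and $N\ge Sn$.

*Proof.* For a density $f$, let $f^{(i)}$ be the density proportional to $f(\beta)\,p(y_i\mid\beta)$. If this product has integral zero, choose any density. The stage two target is $\ddot p^{(i)}$. By Bayes' rule the exact posterior is $h_i^{(i)}$, where

$$h_i(\beta)=\int p(\beta\mid\theta)\,p(d\theta\mid Y_{-i})$$

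and $Y_{-i}$ omits unit $i$. (BMR's equation (3.7) conditions on $Y$ here, which uses $y_i$ twice.)

Put $b_n=\int a_n\,d\beta$, which tends to zero by the proof of the first theorem. By (8.1), $\mathbb E\|\ddot p-p_0\|_1\le b_n$. By Jensen's inequality, $\mathbb E\|h_i-p_0\|_1\le b_{N-1}$.

For nonnegative $u$ and $v$ with positive finite integrals,

$$\Big\|\frac{u}{\int u}-\frac{v}{\int v}\Big\|_1\le\frac{|\int v-\int u|+\|u-v\|_1}{\int v}\le\frac{2\|u-v\|_1}{\int v}.$$

The last bound equals 2 when $\int u=0$, so it covers that case too. Therefore

$$\|f^{(i)}-p_0^{(i)}\|_1\le2W_i\,\|f-p_0\|_1,\qquad W_i=\frac{M(y_i)}{q_{\theta_0}(y_i)}.$$

The variable $W_i$ is finite almost surely, and its law does not depend on $i$ or $N$. Since $D_i\le2$,

$$\mathbb ED_i\le2\,\mathbb P(W_1>K)+2K(b_n+b_{N-1}).$$

Let $n\to\infty$ and then $K\to\infty$. □

**Theorem.** *Limit Distributions*

**Claim.** Let $\theta_0$ be an interior point of $\Theta$. Suppose that the score $\dot\ell(y_i)$ has mean zero and nonsingular covariance $I$. Assume that the total variation distance between the posterior given $y_1,\dots,y_n$ and

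$$\mathcal N\Big(\theta_0+\frac1n\sum_{i\le n}I^{-1}\dot\ell(y_i),\ \frac{I^{-1}}n\Big) \tag{8.3}$$

tends to zero in probability. Let $p(\beta\mid\cdot)$ be differentiable at $\theta_0$ with gradient $g$, and put $V=g^TI^{-1}g$. If all draws are independent given the data, $S$ and $R$ are fixed, and $Sn/N\to\rho\in(0,1]$, then

$$\sqrt N\,(\ddot p-\dot p)\Rightarrow\mathcal N\Big(0,\Big[\frac{1-\rho}{\rho}+\frac{1+\rho}{\rho R}\Big]V\Big).$$

The second limit in (3.4) is the case $\rho=1$. The first is the case of one shard with $\rho=1/S$.

*Proof.* Replace each of the $(S+1)R$ draws by a conditionally independent draw from the corresponding normal law (8.3). This changes their joint law by $o(1)$ in total variation, so it does not affect the limit. Each draw is now within $O_P(N^{-1/2})$ of $\theta_0$, and we may linearize $p(\beta\mid\cdot)$.

Put $\xi_i=g^TI^{-1}\dot\ell(y_i)$, which has mean zero and variance $V$. Label the $N'=Sn$ units in the shards first. Then

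$$\ddot p-\dot p=\Big(\frac1{N'}-\frac1N\Big)\sum_{i\le N'}\xi_i-\frac1N\sum_{i>N'}\xi_i+\sqrt{\frac VR\Big(\frac1{N'}+\frac1N\Big)}\;Z+o_P(N^{-1/2}),$$

where $Z$ is standard normal and independent of the data.

The first two terms are independent and have total variance $V(1/N'-1/N)$. If $\rho<1$, their sum times $\sqrt N$ tends to $\mathcal N(0,(1/\rho-1)V)$ by the central limit theorem. If $\rho=1$, it tends to zero in mean square. The third term times $\sqrt N$ is normal, with variance tending to $(1/\rho+1)V/R$. Adding the variances gives the claim. □

**Theorem.** *Normal Heterogeneity*

**Claim.** Let $p(\beta\mid\theta)$ be the $\mathcal N(\mu,\Sigma)$ density, with positive definite true covariance. Let the prior be $\Sigma^{-1}\sim\mathrm{Wishart}(\nu,\Lambda^{-1})$ and $\mu\mid\Sigma\sim\mathcal N(\bar\mu,\Sigma/\kappa)$, with $\nu>d-1$, $\kappa>0$ and $\Lambda$ positive definite. For any likelihood $p(y\mid\beta)$ for which (B3) holds, (A1) holds and (A2) holds at every $\beta$.

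*Proof.* The prior density is continuous and positive, which gives (B1). On a small ball around $\theta_0$, the $\theta$-gradient of the normal density is bounded by an integrable function of $\beta$. Hence

$$\|q_\theta-q_{\theta_0}\|_1\le\|p(\cdot\mid\theta)-p_0\|_1\le L|\theta-\theta_0|,$$

which is (B2). *Posterior Concentration* and continuity now give (A1).

Given the data and $\beta_1,\dots,\beta_n$, conjugacy makes $\Sigma^{-1}$ Wishart with $\nu+n$ degrees of freedom and scale $\Lambda_n^{-1}$, where $\Lambda_n-\Lambda$ is positive semidefinite. Its expected determinant is

$$\frac{\prod_{j=0}^{d-1}(\nu+n-j)}{\det\Lambda_n}\le\frac{(\nu+n)^d}{\det\Lambda}.$$

Since $p(\beta\mid\theta)^2\le\det\Sigma^{-1}$, it follows that $\mathbb EX_n^2\le(\nu+n)^d/\det\Lambda$.

Fix $K>p_0(\beta)$ and a neighborhood $U$ of $\theta_0$ on which $p(\beta\mid\cdot)\le K$. By the Cauchy-Schwarz inequality and *Posterior Concentration*,

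$$\mathbb E\big[X_n1\{X_n>K\}\big]\le\big(\mathbb EX_n^2\big)^{1/2}\,\mathbb P(\vartheta_n\notin U)^{1/2}=O\big(n^{d/2}e^{-\gamma n/2}\big).$$

This tends to zero, which proves (A2). □
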